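\documentclass[aps,pra,onecolumn,amsmath,amssymb]{revtex4-1}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\half}{\tfrac12}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Exact Limits on Exciting a Two-Level Atom with $N$ Photons in Finite Time,\\ With and Without Ideal Photon Counting Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the least probability of failing to excite a two-level atom in time $T$ with $N$ photons, for an atom coupled at rate $\kappa$ to one lossless Markovian channel. We solve two cases exactly, for all $N$ and $T$: (1) the input is an arbitrary $N$-photon state, and (2) the source is controlled, without delay or limit on its coupling strength, by an ideal photon counter at the output. For fixed $N$ and large $T$, the first minimum is asymptotic to $\binom{2N-1}{N}^2e^{-N^2\kappa T}$, while the second is the reciprocal of a tower of $N$ exponentials. For large $N$ both have a sharp threshold at $N\kappa T=\pi^2/4$.
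\end{abstract}

\maketitle

\section{Background and Motivation}

A travelling pulse of light meets an atom only once, and the atom radiates while it is being driven. This limits how reliably the pulse can excite it. For one photon the limit is well understood. The best wave packet is the time reverse of spontaneous emission \cite{SAL,WMSS}, and when cut to a duration $T$ it fails with probability $e^{-\kappa T}$, where $\kappa$ is the decay rate.

Gough, James, Nurdin and Combes \cite{GJNC} derived quantum filters for single photon and cat-state inputs by representing the field as the output of an ancilla, called a signal generator. In their example a Gaussian photon excites an atom with probability about $0.8$, while some individual trajectories do much better. They propose shaping the pulse for maximal absorption as an application. For them the generator is a means of calculation. If we treat it as an actual source, then the filter can also be used to control it.

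We ask how far the excitation probability can be raised by these means. The atom starts in its ground state, and we are given $N$ photons and a deadline $T$. We determine
\begin{itemize}
\item[a)] the least failure probability $\eps_N(T)$ over all $N$-photon states, including those entangled in time, and
\item[b)] the least failure probability $p_N(T)$ over all generators that emit at most $N$ photons and are controlled by ideal counting of the scattered light.
\end{itemize}
In units with $\kappa=1$, the answer to a) is
\begin{equation}
\eps_N(T)=e^{-2T\sum_jk_j}\prod_{i<j}\Big(\frac{k_i+k_j+1}{k_i+k_j-1}\Big)^2,
\label{eq:open}
\end{equation}
where $k_1,\dots,k_N$ solve the Bethe equations (\ref{eq:bethe}) below. The answer to b) is given by the chain of scalar equations
\begin{equation}
\frac{dp_n}{ds}=-\frac{p_n(1-p_n)}{p_{n-1}-p_n},\qquad p_n(0)=1,\qquad p_0\equiv1 .
\label{eq:chain}
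\end{equation}
Neither minimum is ever zero, but they differ greatly in size. With two photons and large $T$ they are about $9e^{-4T}$ and $\exp(-e^T)$. Under feedback, each further photon adds another exponential.

Earlier work on multi-photon excitation concerns particular families of pulses. Baragiola \emph{et al.} \cite{BCBC} derived $N$-photon master equations and studied Gaussian Fock pulses numerically, and the corresponding filters appear in \cite{BC}. Closest to a) is the work of Rag and Gea-Banacloche \cite{RG}, who found the large-$N$ scaling of the excitation probability for coherent and Fock states in a single wave packet. Square-root relations between energy and gate speed under linear coupling are studied in \cite{RW}. On the side of b), Blocher and M\o lmer \cite{BM} used adaptive homodyne detection to herald the full excitation of a decaying atom. We know of no earlier solution of either problem for any $N\ge2$.

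Several of our tools are borrowed. The Bethe ansatz for atoms in a one-way channel goes back to Rupasov and Yudson \cite{RY}. Our optimal pulse has the form of Gaudin's wave function for a Bose gas between walls \cite{Gaudin}, here with attraction, and was suggested by Sklyanin's theory of integrable boundaries \cite{Sklyanin}. We solve the Bethe equations by the convexity method of Yang and Yang \cite{YY}. Their large-$N$ limit is the equilibrium problem of Douglas and Kazakov \cite{DK}, which was linked to the attractive Bose gas on a ring in \cite{FFP}. For b) we use dynamic programming on the filter, as in \cite{BEB}.

Section \ref{sec:model} sets up the two problems. Sections \ref{sec:open} and \ref{sec:fb} solve them, and Section \ref{sec:size} compares the solutions and works out the case of two photons. Section \ref{sec:conc} lists what is left open.

\medskip\noindent\textbf{Notation.} We set $\kappa=1$; to restore it, replace $T$ by $\kappa T$. The atomic levels are $\ket g,\ket e$, and $\sigma_-=\ket g\bra e$. We write $x_+=\max(x,0)$ and
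\[
\theta(x)=\ln\frac{x+1}{x-1},\qquad |x|>1,
\]
which is an odd function. The $n$-fold iterated logarithm is $\ln^{[n]}$, and $\log^*x$ is the least $n$ with $\ln^{[n]}x\le1$.

\section{Models of the Atom and the Source}\label{sec:model}

\subsection{Input-Output Model of the Atom}

As in the example of \cite{GJNC}, the atom has parameters $(S,L,H)=(I,\sigma_-,0)$. Its evolution is the quantum stochastic differential equation \cite{HP}
\[
dU=\big(\sigma_-dB^\dag-\sigma_+dB-\half\sigma_+\sigma_-dt\big)U,
\]
and the only nonzero It\=o product that we need is $dB\,dB^\dag=dt$. The field operators $D(t)=\bra gU(t)\ket g$ and $C(t)=\bra eU(t)\ket g$ satisfy
\begin{equation}
dD=C\,dB^\dag,\qquad dC=-D\,dB-\half C\,dt,\qquad D(0)=I,\quad C(0)=0 .
\label{eq:DC}
\end{equation}
Iteration gives the Wick-ordered series
\begin{equation}
D(T)=\sum_{m\ge0}(-1)^m\int_{0<s_1<t_1<\dots<s_m<t_m<T}\ \prod_{i=1}^me^{-(t_i-s_i)/2}\,\prod_{i}dB^\dag(t_i)\prod_idB(s_i).
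\label{eq:series}
\end{equation}

We identify the $N$-photon space $\mathcal F_N$ with $L^2$ of the simplex $0<t_1<\dots<t_N<T$. The operator $D(T)$ preserves $\mathcal F_N$, and problem a) is to find
\[
\eps_N(T)=\inf\{\|D(T)\Psi\|^2:\ \Psi\in\mathcal F_N,\ \|\Psi\|=1\}.
\]
This also settles the problem for any prescribed photon statistics. A pure or mixed input that has $n$ photons in $[0,T]$ with probability $P(n)$ fails with probability at least $\sum_nP(n)\eps_n(T)$, where $\eps_0=1$. A superposition of optimal pulses attains this bound.

\subsection{Signal Generators and the Photon Counting Filter}

A signal generator is an ancilla with parameters $(I,L_M,H_M)$, driven by vacuum, whose output feeds the atom. The cascade has coupling $L_T=L_M+\sigma_-$ and Hamiltonian $H_T$ given by
\[
-iH_T=-iH_M+\half\big(L_M^\dag\sigma_--\sigma_+L_M\big).
\]
We count the photons in its output with unit efficiency. Write the unnormalized conditional vector as $\psi_g\otimes\ket g+\psi_e\otimes\ket e$, so that its squared norm is the probability density of the record. With $K_M=-iH_M-\half L_M^\dag L_M$, the filter between counts is
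\begin{equation}
\dot\psi_g=K_M\psi_g,\qquad \dot\psi_e=(K_M-\half)\psi_e-L_M\psi_g ,
\label{eq:nocount}
\end{equation}
and a count replaces the two components by
\begin{equation}
\tilde\psi_g=L_M\psi_g+\psi_e,\qquad\tilde\psi_e=L_M\psi_e .
\label{eq:count}
\end{equation}
Initially $\|\psi_g\|=1$ and $\psi_e=0$. The conditional population is $\mathbb P^c_e=\|\psi_e\|^2/(\|\psi_g\|^2+\|\psi_e\|^2)$.

A \emph{strategy} consists of an ancilla of any dimension, an initial vector, and coefficients $L_M,H_M$ that depend measurably on $t$ and on the earlier count times. The coefficients must be bounded on $[0,T']$ for each $T'<T$. They may diverge at $T$, as the generator of \cite{GJNC} does for a wave packet that ends at $T$. Populations at $T$ are understood as left limits. These exist almost surely, because $\|\psi_g\|^2$ and $\|\psi_g\|^2+\|\psi_e\|^2$ decrease between counts and we allow only finitely many counts.

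In an \emph{$N$-photon strategy}, once $N$ photons have been counted the atom stays in $\ket g$ and no further count occurs. Conservation of quanta forces this on a source that emits at most $N$ photons. It holds, for instance, if the ancilla is graded by $0,\dots,N$, with $H_M$ preserving the grade and $L_M$ lowering it by one.

\section{$N$-Photon Fields Without Feedback}\label{sec:open}

\subsection{The Bethe Equations}

\noindent\textbf{Theorem 1.} \emph{For $N\ge1$ and $T>0$ there is a unique real vector $k$ with $k_1=\half$ and $k_{j+1}-k_j>1$ such that}
\begin{equation}
2Tk_j=\sum_{l\ne j}\big[\theta(k_j-k_l)+\theta(k_j+k_l)\big],\qquad j=2,\dots,N .
\label{eq:bethe}
\end{equation}
\emph{The minimum $\eps_N(T)$ is given by (\ref{eq:open}). It is attained by the normalized pulse $\Psi^+$ of (\ref{eq:pulse}), which is the output of an $N$-photon strategy with $2\cdot3^{N-1}$ ancilla levels and no feedback.}

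\medskip
We begin with the roots. Let $\Theta(x)=(x+1)\ln(x+1)-(x-1)\ln(x-1)$, which is concave on $[1,\infty)$ with $\Theta'=\theta$. On the convex set $\mathcal K=\{k:k_1=\half,\ k_{j+1}-k_j\ge1\}$ the function
\begin{equation}
\mathcal S(k)=T\sum_jk_j^2-\sum_{i<j}\big[\Theta(k_j-k_i)+\Theta(k_j+k_i)\big]
\label{eq:action}
\end{equation}
is continuous, strictly convex and coercive, so it has a unique minimizer. If some gap equals $1$, the derivative of $\mathcal S$ in the direction $(0,1,\dots,N-1)$ is $-\infty$. Hence all gaps of the minimizer exceed $1$. The equations (\ref{eq:bethe}) are its stationarity conditions, which proves existence and uniqueness.

The rest of the proof is a Perron--Frobenius argument. We show that $D(T)^{-1}$ preserves positivity, and then construct a positive singular vector.

\subsection{The Inverse System}

Although the series (\ref{eq:series}) alternates in sign, its inverse has only positive terms. Define adapted processes $Y_n$, $n\ge0$, where $Y_n$ lowers the photon number by $n$, by
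\begin{equation}
dY_n=nY_{n-1}\,dB+(n+1)Y_{n+1}\,dB^\dag+\half n^2Y_n\,dt,\qquad Y_n(0)=\delta_{n0}I .
\label{eq:Y}
\end{equation}
In integral form,
\[
Y_n(t)=\delta_{n0}I+\int_0^te^{n^2(t-s)/2}\big[nY_{n-1}(s)\,dB(s)+(n+1)Y_{n+1}(s)\,dB^\dag(s)\big].
\]
This expresses $Y_n$ on $\mathcal F_m$ through $Y_{n-1}$ on $\mathcal F_{m-1}$ and $Y_{n+1}$ on $\mathcal F_m$. Since $Y_n=0$ on $\mathcal F_m$ for $n>m$, it is a finite recursion, upward in $m$ and downward in $n$. Integration against $dB$ or $dB^\dag$ over a finite interval preserves boundedness on spaces of fixed photon number. All the coefficients are nonnegative. Thus each $Y_n$ is bounded on $\mathcal F_m$ and maps nonnegative wave functions to nonnegative wave functions.

The It\=o rule applied to (\ref{eq:DC}) and (\ref{eq:Y}) gives
\begin{align*}
d(Y_nD)&=nY_{n-1}D\,dB+\big[(n+1)Y_{n+1}D+Y_nC\big]dB^\dag+\big[\half n^2Y_nD+nY_{n-1}C\big]dt,\\
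d(Y_nC)&=\big[nY_{n-1}C-Y_nD\big]dB+(n+1)Y_{n+1}C\,dB^\dag+\half(n^2-1)Y_nC\,dt .
\end{align*}
Therefore $Z_n=Y_nC+Y_{n+1}D$ satisfies
\[
dZ_n=nZ_{n-1}\,dB+(n+2)Z_{n+1}\,dB^\dag+\half(n+1)^2Z_n\,dt,\qquad Z_n(0)=0,
\]
and the same finite recursion gives $Z_n=0$. In particular $d(Y_0D)=Z_0\,dB^\dag=0$, so
\begin{equation}
Y_0(T)D(T)=I\quad\text{on }\mathcal F_N .
\label{eq:inverse}
\end{equation}

\subsection{A Signal Generator for the Optimal Pulse}

We first use a generator that does not preserve norms. Its orthonormal basis vectors $\ket A$ are labelled by the subsets $A\subset\{\pm k_1,\dots,\pm k_N\}$ that contain at most one member of each pair $\pm k_j$. Put
\[
f(a,c)=\Big(1-\frac1{c-a}\Big)\Big(1-\frac1{c+a}\Big).
\]
For distinct $a,c\in A$ we have $|c\pm a|>1$, and so $f(a,c)>0$. Define
\[
Q\ket A=\Big(\sum_{a\in A}a\Big)\ket A,\qquad
X\ket A=\sum_{a\in A}\frac1a\prod_{c\in A\setminus a}f(a,c)\,\ket{A\setminus a},\qquad
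\ket\Omega=\sum_{|A|=N}\ket A,
\]
and let $R_\pm=XQ-QX\pm\half X$. Thus $R_\pm$ is obtained from $X$ by multiplying the term that removes $a$ by $a\pm\half$. We need two identities:
\begin{equation}
X\ket\Omega=0,\qquad XR_+-R_+X=X^2 .
\label{eq:algebra}
\end{equation}
The first holds because $f(-a,c)=f(a,c)$, so the terms that remove $k_j$ and $-k_j$ cancel. For the second, consider the matrix element of $XR_+-R_+X-X^2$ from $A$ to $A\setminus\{a,b\}$. Up to a factor symmetric in $a$ and $b$, removing $a$ and then $b$ contributes
\[
(a-b-1)\Big(1-\frac1{b-a}\Big)=\frac{(a-b)^2-1}{a-b}.
\]
This cancels against the opposite order.

Let $\varphi^\pm_t$ solve $d\varphi^\pm=(Q\,dt+R_\pm dB^\dag)\varphi^\pm$ with $\varphi_0^\pm=\ket\Omega\otimes\ket{\rm vac}$, and set $\Psi^\pm=\langle\emptyset|\varphi_T^\pm\rangle\in\mathcal F_N$. Explicitly,
\begin{equation}
\Psi^\pm(t_1,\dots,t_N)=\sum_wc_\pm(w)\,e^{\sum_jw_jt_j},\qquad
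c_\pm(w)=\prod_j\Big(1\pm\frac1{2w_j}\Big)\prod_{i<j}f(w_i,w_j),
\label{eq:pulse}
\end{equation}
where $w$ runs over the signed permutations of $k$. The coefficient $c_+(w)$ vanishes if $w$ contains $-\half$, and is positive otherwise. So $\Psi^+$ is strictly positive on the closed simplex.

Now we pass this pulse through the atom. The vectors $\chi_g=D(t)\varphi^+_t$ and $\chi_e=C(t)\varphi_t^+$ satisfy
\[
d\chi_g=Q\chi_g\,dt+(R_+\chi_g+\chi_e)\,dB^\dag,\qquad
d\chi_e=\big[(Q-\half)\chi_e-R_+\chi_g\big]dt+R_+\chi_e\,dB^\dag .
\]
By (\ref{eq:algebra}) and the relation $XQ-R_+=(Q-\half)X$, the vector $\zeta=\chi_e+X\chi_g$ obeys
\[
d\zeta=(Q-\half)\zeta\,dt+(R_++X)\zeta\,dB^\dag,\qquad\zeta_0=0 .
\]
Hence $\chi_e=-X\chi_g$. Since $R_+-X=R_-$, it follows that $\chi_g=\varphi^-$, and so
\begin{equation}
D(T)\Psi^+=\Psi^- .
\label{eq:intertwine}
\end{equation}

\subsection{Time Reversal and Optimality}

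Let $(J\Psi)(t_1,\dots,t_N)=\Psi(T-t_N,\dots,T-t_1)$, and put $w^*_j=-w_{N+1-j}$. The coefficient of $\exp(\sum_jw_j^*t_j)$ in $J\Psi^+$ is $c_+(w)e^{T\sum_jw_j}$. Since $f(-c,-a)=f(a,c)e^{\theta(a+c)}$, its coefficient in $\Psi^-$ is
\[
c_-(w^*)=\mu(w)\,c_+(w)\,e^{T\sum_jw_j},\qquad
\ln\mu(w)=-T\sum_jw_j+\sum_{i<j}\theta(w_i+w_j).
\]
The function $\mu$ is symmetric. Changing an entry $k_j$ with $j\ge2$ into $-k_j$ changes $\ln\mu$ by the difference of the two sides of (\ref{eq:bethe}), whatever the other signs are. So $\mu(w)=\mu(k)$ whenever $c_+(w)\ne0$. With $\mu=\mu(k)$, we obtain $\Psi^-=\mu J\Psi^+$, and (\ref{eq:intertwine}) becomes
\[
JD(T)\Psi^+=\mu\Psi^+ .
\]

The series (\ref{eq:series}) shows that $D(T)^\dag=JD(T)J$. Thus $JD(T)$ is self-adjoint on $\mathcal F_N$. By (\ref{eq:inverse}) it has a bounded left inverse, so it is invertible, with inverse $\mathcal M=Y_0(T)J$. The operator $\mathcal M$ is self-adjoint, preserves positivity, and satisfies $\mathcal M\Psi^+=\mu^{-1}\Psi^+$.

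Any bounded wave function $\Psi$ obeys $|\Psi|\le c\Psi^+$ for some $c$. Hence $\|\mathcal M^j\Psi\|\le c\mu^{-j}\|\Psi^+\|$ for all $j$. Bounded functions are dense, so the spectral theorem gives $\|\mathcal M\|=\mu^{-1}$. Therefore $\eps_N(T)=\mu^2$, which is (\ref{eq:open}), and $\Psi^+$ attains it.

\subsection{Normalizing the Generator}

It remains to make the generator physical. We use the standard change of gauge for continuous matrix product states \cite{VC}. Keep only the $2\cdot3^{N-1}$ sets $A$ that omit $-\half$; this does not alter $\Psi^+$. Let $W(t)$ be the Gram matrix of the wave functions emitted during $[t,T]$ in passing from $\ket A$ to $\ket\emptyset$. Then
\[
-\dot W=QW+WQ+R_+^\dag WR_+,\qquad W(T)=\ket\emptyset\bra\emptyset .
\]
These wave functions are nonzero sums of exponentials, with different exponents for different $A$. So $W(t)>0$ for $t<T$. Set
\[
L_M=W^{1/2}R_+W^{-1/2},\qquad K_M=\Big(W^{1/2}Q+\frac{d}{dt}W^{1/2}\Big)W^{-1/2}.
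\]
The equation for $W$ says that $K_M+K_M^\dag=-L_M^\dag L_M$, so these operators define a signal generator, graded by $|A|$. Its joint state with the field is proportional to $W(t)^{1/2}\varphi_t^+$, which tends to $\ket\emptyset\otimes\Psi^+$ as $t\uparrow T$. This completes the proof of Theorem 1. For $N=1$ we recover the two-level generator of \cite{GJNC} for a rising exponential.

\section{Photon Counting Feedback}\label{sec:fb}

\subsection{The Chain of Differential Equations}

\noindent\textbf{Theorem 2.} \emph{The chain (\ref{eq:chain}) has a unique solution that is continuous for $s\ge0$ and satisfies $0<p_n<p_{n-1}$ for $s>0$. For every $N$-photon strategy and every stopping time $T_*\le T$ of the counting record,}
\begin{equation}
\mathbb E\big[1-\mathbb P_e^c(T_*)\big]\ \ge\ p_N(T).
\label{eq:fbbound}
\end{equation}
\emph{Equality holds, with $T_*=T$, for the $(N+1)$-level generator (\ref{eq:law}). For this generator, almost every run with fewer than $N$ counts ends with the atom fully excited.}

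\medskip
In terms of $\delta_n=1-p_n$ the chain reads
\begin{equation}
\delta_n'=\Phi(\delta_n,\delta_{n-1}),\qquad\Phi(x,y)=\frac{x(1-x)}{x-y},\qquad 0\le y<x\le1 .
\label{eq:delta}
\end{equation}
The function $\Phi$ is nonincreasing in $x$ and nondecreasing in $y$. Given $\delta_{n-1}$, the distance between two solutions therefore cannot grow, which proves uniqueness.

For existence, $p_1=e^{-s}$. For $n\ge2$, first solve (\ref{eq:delta}) from $\delta_n(0)=\eta\in(0,1)$. The solution increases and cannot reach the equilibrium $1$. On an interval $[s_1,s_2]\subset(0,\infty)$ the function $\delta_{n-1}$ stays away from $0$ and $1$ and has a bounded derivative. So there is $c>0$, independent of $\eta$, such that the gap $\delta_n-\delta_{n-1}$ grows at rate at least $1$ whenever it is at most $c$. The solution is therefore global, and its gap on $[s_1,s_2]$ is at least $\min(c,s-s_1)$. As $\eta\downarrow0$ these solutions decrease to the required one.

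\subsection{The Optimal Signal Generator}

Take an ancilla with levels $\ket0,\dots,\ket N$, start it in $\ket N$, and let $H_M=0$. Suppose that $N-n$ photons have been counted by time $t$. The conditional vector then lies in the span of $\ket{n,g}$ and $\ket{n-1,e}$. For $n\ge1$ write
\begin{equation}
p=p_n(T-t),\qquad q=p_{n-1}(T-t),\qquad\text{so that}\qquad\dot p=\frac{p(1-p)}{q-p},
\label{eq:pq}
\end{equation}
and choose
\begin{equation}
L_M=\lambda\ket{n-1}\bra n+\nu\ket{n-2}\bra{n-1},\qquad
\lambda=\frac{\sqrt{p(1-p)}}{q-p},\qquad\nu=\frac{\sqrt{q(1-q)}}{q-p}.
\label{eq:law}
\end{equation}
For $n=1$ we have $\nu=0$, and for $n=0$ we set $L_M=0$. The controller needs only the time and the number of counts.

Introduce the moving orthonormal basis
\[
\ket{+_n}=\sqrt{1-p}\,\ket{n,g}-\sqrt p\,\ket{n-1,e},\qquad
\ket{-_n}=\sqrt p\,\ket{n,g}+\sqrt{1-p}\,\ket{n-1,e},
\]
with $\ket{-_0}=\ket{0,g}$ and $\ket{+_0}=0$. Substitution gives
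\begin{equation}
L_T\ket{+_n}=\frac{\sqrt{p(1-q)}}{q-p}\ket{+_{n-1}},\qquad
L_T\ket{-_n}=\frac{\sqrt{q(1-p)}}{q-p}\ket{-_{n-1}} .
\label{eq:label}
\end{equation}
So a count preserves the label $\pm$, and $L_T^\dag L_T$ is diagonal in this basis. From (\ref{eq:pq}) we also have
\[
-iH_T\ket{\pm_n}=\mp\frac\lambda2\ket{\mp_n}=\frac d{dt}\ket{\pm_n}.
\]
Hence the evolution between counts, generated by $-iH_T-\half L_T^\dag L_T$, preserves the label as well.

The initial vector is $\sqrt{1-p_N(T)}\,\ket{+_N}+\sqrt{p_N(T)}\,\ket{-_N}$. By linearity, the vector for a record $\omega$ up to time $t$ is
\[
\sqrt{1-p_N(T)}\;a_+(\omega)\ket{+_n}+\sqrt{p_N(T)}\;a_-(\omega)\ket{-_n},
\]
where $|a_\pm|^2$ are probability densities on records. As $t\uparrow T$ every $p_n(T-t)$ tends to $1$. The ground state amplitude of $\ket{+_n}$ then tends to $0$, and that of $\ket{-_n}$ tends to $1$. The failure probability is therefore exactly $p_N(T)$.

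While $n\ge1$, the weight $\|\psi_g\|^2$ decays at the rate
\[
\lambda^2\ge\frac p{q-p}=-\frac d{dt}\ln(1-p),
\]
whose integral diverges at $T$. So failure occurs, almost surely, only in runs with $N$ counts.

\subsection{The Lower Bound}

Now consider any $N$-photon strategy. Let $u=\|\psi_g\|^2$ and $v=\|\psi_e\|^2$, and let $\tilde u,\tilde v$ be the values that a count at time $t$ would produce. With $\ell=\|L_M\psi_g\|$, equations (\ref{eq:nocount}) and (\ref{eq:count}) imply
\begin{equation}
\dot u=-\ell^2,\qquad\dot v=\ell^2-\tilde u-\tilde v,\qquad \ell\le\sqrt{\tilde u}+\sqrt v .
\label{eq:balance}
\end{equation}
With $p=p_n(T-t)$, define
\begin{equation}
V_n(t,u,v)=\Big(\sqrt{pu}-\sqrt{(1-p)v}\Big)_+^2=\sup_{\beta>0}\big[\alpha_pu-\beta v\big],\qquad\alpha_p=\frac{p\beta}{1-p+\beta}.
\label{eq:V}
\end{equation}
Note that $V_n\le u=V_0$. We claim that for $n\ge1$, along the evolution between counts,
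\begin{equation}
\frac d{dt}V_n(t,u,v)+V_{n-1}(t,\tilde u,\tilde v)\ge0\qquad\text{for almost every }t<T .
\label{eq:bellman}
\end{equation}

The functions $\sqrt u$ and $\sqrt v$ are locally Lipschitz, and hence so is $V_n$. Almost everywhere on the set $V_n=0$ its derivative vanishes. Almost everywhere on the set $v=0$ we have $\dot\psi_e=0$, hence $\ell=0$ and $dV_n/dt=\dot pu\ge0$. So we may suppose that $V_n>0$ and $v>0$.

The supremum in (\ref{eq:V}) is then attained at the $\beta>0$ for which $p(1-p)u=(1-p+\beta)^2v$. Put $c=(q-p)/[\beta(1+\beta)]$. Using (\ref{eq:pq}), we find
\begin{equation}
\dot p\,u\,\frac{\partial\alpha_p}{\partial p}=\frac{\dot p\,u\,\beta(1+\beta)}{(1-p+\beta)^2}=\frac vc,\qquad
\frac1{\alpha_p+\beta}=\frac{1-p+\beta}{\beta(1+\beta)}=c+\frac1{\alpha_q+\beta}.
\label{eq:two}
\end{equation}
Since $\beta$ is stationary, $dV_n/dt=v/c+\alpha_p\dot u-\beta\dot v$. The same $\beta$ gives $V_{n-1}(t,\tilde u,\tilde v)\ge\alpha_q\tilde u-\beta\tilde v$. By (\ref{eq:balance}), the left side of (\ref{eq:bellman}) is therefore at least
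\[
\frac vc+(\alpha_q+\beta)\tilde u-(\alpha_p+\beta)\big(\sqrt{\tilde u}+\sqrt v\big)^2 .
\]
This is nonnegative by the Cauchy--Schwarz inequality and the second identity in (\ref{eq:two}), which proves the claim.

Fix a record up to its $(N-n)$th count, at time $t_0$, with $t_0=0$ if $n=N$. Suppose that the run has not stopped earlier, and let $\mathcal J_n$ be the joint density of this record and eventual failure. If no further count occurs, the run stops at a time $t_1\in[t_0,T]$ determined by the record. Splitting according to the time of the next count gives
\[
\mathcal J_n=u(t_1)+\int_{t_0}^{t_1}\mathcal J_{n-1}(\text{next count at }t)\,dt .
\]
For an $N$-photon strategy $\mathcal J_0=V_0$. If $\mathcal J_{n-1}\ge V_{n-1}$ for every record, then $u\ge V_n$ and (\ref{eq:bellman}) give $\mathcal J_n\ge V_n(t_0,u(t_0),v(t_0))$, by a left limit if $t_1=T$. By induction, $\mathcal J_N\ge V_N(0,1,0)=p_N(T)$. This proves (\ref{eq:fbbound}) and completes the proof of Theorem 2.

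\section{Comparison of the Two Limits}\label{sec:size}

The pulse of Theorem 1 comes from an $N$-photon strategy, so $p_N(T)\le\eps_N(T)$. We now determine how large the two minima are.

\medskip\noindent\textbf{Theorem 3.} \emph{(i) If $NT\le\pi^2/4$, then $\eps_N(T)\ge p_N(T)\ge\cos^2\sqrt{NT}$.}

\emph{(ii) For all $N$ and $T$ we have $\eps_N(T)\le\binom{2N-1}N^2e^{-N^2T}$. For fixed $N$ and $T\to\infty$, the ratio of the two sides tends to $1$, and}
\begin{equation}
\ln^{[N]}\big(1/p_N(T)\big)=T+o(1).
\label{eq:tower}
\end{equation}

\emph{(iii) Fix $\tau>\pi^2/4$. Choose a modulus $r\in(0,1)$ whose complete elliptic integrals $\mathsf K,\mathsf E$ satisfy $\tau=\mathsf K[2\mathsf E-(1-r^2)\mathsf K]$. Then, as $N\to\infty$,}
\begin{align}
\frac1N\ln\frac1{\eps_N(\tau/N)}&\to\Gamma(\tau)=2\ln\frac{1+r}{1-r}-\frac{4r\mathsf K^2}\tau>0,\label{eq:rate}\\
\frac1N\log^*\frac1{p_N(\tau/N)}&\to1-\frac{\pi^2}{4\tau}.\label{eq:height}
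\end{align}

\medskip
Such a modulus exists because the expression for $\tau$ tends to $\pi^2/4$ as $r\to0$ and to $\infty$ as $r\to1$. A flat classical $\pi$-pulse of duration $T$ contains $\pi^2/(4T)$ photons. So (\ref{eq:height}) says that, to leading order, each photon beyond this number adds one exponential to the tower.

\subsection{Short Pulses}

The function $F(x)=\sin^2\sqrt x$ is increasing and concave on $[0,\pi^2/4]$, and $F(1-F)=xF'^2$. For $0<ns<\pi^2/4$, concavity gives $F(ns)-F((n-1)s)\ge sF'(ns)$. Hence
\[
\Phi\big(F(ns),F((n-1)s)\big)\le nF'(ns)=\frac d{ds}F(ns).
\]
Suppose that $\delta_{n-1}(s)\le F((n-1)s)$. By the monotonicity of $\Phi$, the difference $\delta_n(s)-F(ns)$ cannot increase while it is positive. It starts at zero, so $\delta_n(s)\le F(ns)$. This proves (i) by induction.

The function $F$ remains concave when extended by $1$. By Jensen's inequality, any input with mean photon number $\bar N\le\pi^2/(4T)$ therefore excites the atom with probability at most $\sin^2\sqrt{\bar NT}$. This includes the cat states of \cite{GJNC}.

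\subsection{Fixed Photon Number}

The right side of (\ref{eq:open}) decreases in each $k_j$, and $k_j\ge j-\half$. At $k_j=j-\half$ we have $2\sum_jk_j=N^2$ and
\[
\prod_{i<j}\frac{i+j}{i+j-2}=\prod_{j=2}^N\frac{2(2j-1)}j=\binom{2N-1}N .
\]
This gives the inequality in (ii). Next, sum (\ref{eq:bethe}) over $j>m$, where $1\le m<N$. The terms $\theta(k_j-k_l)$ with $j,l>m$ cancel, and every remaining argument other than $k_{m+1}-k_m$ exceeds $2$. Thus $3T\le\theta(k_{m+1}-k_m)+2N^2\ln3$. For fixed $N$ it follows that $k_j=j-\half+O(e^{-3T})$, so the ratio tends to $1$.

For the feedback problem, $(\ln1/p_n)'=(1-p_n)/(p_{n-1}-p_n)$. This is always at least $1/p_{n-1}$, and it is at most $2/p_{n-1}$ when $p_n\le p_{n-1}/2$. Hence, for $0<h\le T$,
\begin{equation}
\frac h{p_{n-1}(T-h)}\ \le\ \ln\frac1{p_n(T)}\ \le\ \frac{2T+1}{p_{n-1}(T)} .
\label{eq:step}
\end{equation}
For the upper bound we integrated from the last time at which $p_n\ge p_{n-1}/2$, and used $\ln2x\le x$.

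Equation (\ref{eq:tower}) is exact for $N=1$. For $N=2$, differentiation shows that $p_2(T)$ is the root in $(0,1)$ of
\begin{equation}
p_2=\exp\big[-e^T(1-p_2)\big],
\label{eq:p2}
\end{equation}
which gives (\ref{eq:tower}) in this case. For $n\ge3$, take $n-1$ further logarithms in (\ref{eq:step}). Since $\ln1/p_{n-1}(s)\ge s$, the factors $h$ and $2T+1$ contribute only $o(1)$. By induction, $\ln^{[n]}(1/p_n(T))$ lies between $T-h+o(1)$ and $T+o(1)$. As $h$ is arbitrary, this proves (ii).

\subsection{Many Photons Without Feedback}

Let $T=\tau/N$. On even densities with $0\le\rho\le1$ and $\int\rho=2$, consider
\[
\mathcal E(\rho)=\tau\int x^2\rho(x)\,dx-\iint\ln|x-y|\,\rho(x)\rho(y)\,dx\,dy .
\]
We use the following standard facts of constrained potential theory \cite{DS}. The functional is weakly lower semicontinuous and is at least $\frac\tau2\int x^2\rho$ minus a constant. A density is its unique minimizer if the potential $\tau x^2-2\int\ln|x-y|\rho(y)dy$ equals a constant where $0<\rho<1$, is no larger where $\rho=1$, and is no smaller where $\rho=0$.

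The minimizer $\rho_*$ is that of \cite{DK}, and we verify it in the form that we need. Put $b=2\mathsf K/\tau$, $a=rb$ and $c=\tau b^2(1-\mathsf E/\mathsf K)$. In the upper half plane let
\[
G(z)=\int_b^z\frac{\tau y^2-c}{\sqrt{(y^2-a^2)(y^2-b^2)}}\,dy,
\]
where the root behaves as $y^2$ at infinity. Let $\mathsf K',\mathsf E'$ be the complementary integrals. The standard elliptic integrals and Legendre's relation give
\[
G(0)-G(a)=\tau b(\mathsf K-\mathsf E)-\frac{c\mathsf K}b=0,\qquad
G(a)=i\Big(\tau b\mathsf E'-\frac{c\mathsf K'}b\Big)=i\pi .
\]
The first identity forces $0<c<\tau a^2$. It follows that $\mathrm{Im}\,G=\pi$ and $\mathrm{Re}\,G>0$ on $(0,a)$. On $(a,b)$ the function $G/i$ is real and decreases from $\pi$ to $0$. On $(b,\infty)$ we have $G>0$. Also $G(-\bar z)=-\overline{G(z)}$.

Our choice of $r$ says that $\frac\tau2(a^2+b^2)-c=2$, so $G(z)=\tau z-2/z+O(z^{-3})$. By Cauchy's formula,
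\[
G(z)=\tau z-\int\frac{\rho_*(y)}{z-y}\,dy,\qquad\rho_*=\frac1\pi\,\mathrm{Im}\,G,\qquad\int\rho_*=2 .
\]
The derivative of the potential is $2\,\mathrm{Re}\,G$. The signs just found show that $\rho_*$ is the minimizer.

For $k\in\mathcal K$, let $\rho_k$ be the indicator function of the $2N$ intervals of length $1/N$ centred at $\pm k_j/N$. For $d\ge1$ we have $\Theta(d)=2\ln d+2+O(d^{-2})$, and the mean of $\ln|x-y|$ over two unit intervals whose centres are $d$ apart is $\ln d+O(d^{-2})$. Since $k_j\pm k_i\ge j-i$ for $i<j$, these errors sum to $O(N)$. The pairs $(k_j,-k_j)$, which are absent from (\ref{eq:action}), are controlled by $0\le\ln2k_j\le\ln2N+(k_j/N)^2$. So, uniformly on $\mathcal K$,
\[
\frac2{N^2}\mathcal S(k)=\mathcal E(\rho_k)+c_N+O\Big(\frac{\ln N}N\Big)\Big(1+\int x^2\rho_k\Big),
\]
where $c_N$ does not depend on $k$.

Define a trial point by $\int_0^{k_j/N}\rho_*=(j-\half)/N$. It lies in $\mathcal K$ for large $N$, because $\rho_*\le1$ and $\rho_*=1$ near $0$. Its densities have a common bounded support and converge weakly in $L^2$ to $\rho_*$. Their energies converge to $\mathcal E(\rho_*)$, since the logarithmic kernel is locally square integrable. The Bethe roots minimize $\mathcal S$, so their densities have bounded second moments and energies tending to $\mathcal E(\rho_*)$. By lower semicontinuity and uniqueness, they converge weakly to $\rho_*$.

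We now take the limit in (\ref{eq:open}), using $\theta(d)=2/d+O(d^{-3})$ for $d\ge2$. Pairs with $k_i+k_j\le\eta N$ contribute $O(\eta)$, because $k_j\ge j-\half$. Therefore
\[
\frac1N\ln\frac1{\eps_N}\to2\tau\int_0^\infty x\rho_*\,dx-2\int_0^\infty\!\!\int_0^\infty\frac{\rho_*(x)\rho_*(y)}{x+y}\,dx\,dy=2\int_0^\infty\rho_*\,\mathrm{Re}\,G\,dx .
\]
In the last step the principal value term with kernel $1/(x-y)$ cancels by antisymmetry. The limit equals $2\int_0^a\mathrm{Re}\,G\,dx$, which is positive. Integrating by parts and putting $y=x^2$, we find that it is
\[
\int_0^{a^2}\frac{\tau\big[y-\half(a^2+b^2)\big]+2}{\sqrt{(a^2-y)(b^2-y)}}\,dy=-\tau ab+2\ln\frac{b+a}{b-a}.
\]
This proves (\ref{eq:rate}).

\subsection{Many Photons With Feedback}

Again let $T=\tau/N$, with $N$ so large that $T\le1$. First take $0<\gamma<\pi^2/(4\tau)$ and $m=\lfloor\gamma N\rfloor$. By (i), $1/p_m(T)$ is bounded. By (\ref{eq:step}), the numbers $y_n=6/p_n(T)$ satisfy $y_n\le6e^{y_{n-1}/2}\le e^{y_{n-1}}$. Hence $\log^*(1/p_N(T))\le N-m+O(1)$.

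Next take $\pi^2/(4\tau)<\gamma<1$ and $m=\lceil\gamma N\rceil$. Choose $\tau'\in(\pi^2/4,\gamma\tau)$ and put $s_0=\tau'/m$, so that $T-s_0$ is of order $1/N$. By (\ref{eq:rate}) and $p_m\le\eps_m$, we have $1/p_m(s_0)\ge x_0=e^{\eta N}$ for some $\eta>0$ and all large $N$. Define
\[
x_{j+1}=e^{\sqrt{x_j}},\qquad s_{j+1}=s_j+x_j^{-1/2}.
\]
The lower bound in (\ref{eq:step}) gives $1/p_{m+j}(s_j)\ge x_j$ for all $j$. The time steps sum to $O(e^{-\eta N/2})$, so every $s_j$ is less than $T$, and $1/p_N(T)\ge x_{N-m}$. The numbers $z_j=\sqrt{x_j}/4$ satisfy $z_{j+1}=e^{2z_j}/4\ge e^{z_j}$. Hence $\log^*(1/p_N(T))\ge N-m$.

Letting $\gamma\to\pi^2/(4\tau)$ from each side proves (\ref{eq:height}), and with it Theorem 3.

\subsection{Illustrative Example with Two Photons}

For $N=2$ there is one unknown root $k>\frac32$, and Theorem 1 reads
\[
e^{2Tk}=\frac{(k+\frac12)(k+\frac32)}{(k-\frac12)(k-\frac32)},\qquad
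\eps_2=e^{-(2k+1)T}\Big(\frac{k+\frac32}{k-\frac12}\Big)^2 .
\]
Together with (\ref{eq:p2}), this gives the following least failure probabilities.
\begin{center}
\begin{tabular}{c|c|c|c}
$\ \kappa T\ $&\ one photon\ &\ two photons\ &\ two photons with feedback\ \\\hline
1&$0.37$&$0.088$&$0.083$\\
2&$0.14$&$2.8\times10^{-3}$&$6.2\times10^{-4}$\\
3&$0.050$&$5.5\times10^{-5}$&$1.9\times10^{-9}$\\
4&$0.018$&$1.0\times10^{-6}$&$1.9\times10^{-24}$
\end{tabular}
\end{center}
The gain has a simple explanation. One photon can finish the excitation exactly if it starts in the state $\ket{+_1}$, where the atom already holds the population $e^{-(T-t)}$. By (\ref{eq:label}), the first count turns $\ket{+_2}$ into exactly this state, whenever it occurs. The only error is the overlap of the initial state with $\ket{-_2}$. For large $T$ the initial emission rate that this requires is $\nu^2\approx e^T\approx\ln(1/p_2)$, in units of $\kappa$.

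\section{Conclusion}\label{sec:conc}

We have found exactly how far the excitation example of \cite{GJNC} can be improved with $N$ photons and a deadline. Pulse shaping alone raises the decay rate of the error from $\kappa$ to $N^2\kappa$, and no further. Feeding the photon counts back to the generator reduces the error to the reciprocal of a tower of exponentials. An ancilla with $N+1$ levels achieves this, and neither a larger ancilla nor a stopping rule does better.

Both limits belong to the ideal white noise model, and loss, detector inefficiency and feedback delay will matter long before the smallest numbers above are reached. Their effect on the optimum remains to be worked out. Theorem 2 also concerns direct photon counting only. It does not cover homodyne feedback, or coherent feedback that returns the scattered light to the atom.

\end{document}
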